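# Optimal Round Complexity of Distributed Gradient Methods under the Global Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a connected undirected network minimize the average of their local functions. The average is $\mu$-strongly convex and $L$-smooth, each local gradient is $M$-Lipschitz, and the weight matrix has spectral gap at least $1-\delta$. These constants are known, and $\kappa=L/\mu$. Existing accelerated methods for this class use a number of inner consensus steps that grows like $\log\kappa$. We show that this growth is unnecessary. For large $\kappa$ and $1/(1-\delta)$ and small relative error $\epsilon$, the worst-case number of communication rounds of linear-span methods is
$$\Theta\Big(\sqrt{\tfrac{\kappa}{1-\delta}}\,\log\tfrac{2M}{L}\,\log\tfrac1\epsilon\Big).$$
For convex local functions, gradient tracking with momentum and a constant inner loop attains this bound, with one vector per message and the optimal $O(\sqrt\kappa\log\frac1\epsilon)$ gradient steps. For nonconvex local functions, a nested method with one vector per message attains both bounds up to a factor $2^{O(\log^*\kappa)}$. In that case either bound can also be attained up to a constant. The price is an iterated logarithm of any fixed order, paid in rounds, or else in gradient steps and message length.

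## I. Introduction

Many tasks in estimation, learning and control ask $n$ networked agents to minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$, where only agent $i$ knows $f_i$. The cost of a method is measured in gradient steps and communication rounds. A centralized solver is affected only by the global condition number $\kappa=L/\mu$ of $f$. The local functions can be much worse. Their smoothness constant $M$ can be far larger than $L$, and they need not be convex. We write $\nu=M/L$ and $\tau=(1-\delta)^{-1/2}$, where $1-\delta$ is the spectral gap of the network.

The methods relevant here fall into three groups. The first assumes that every $f_i$ is strongly convex, with a common condition number $\kappa_{\rm loc}$, which is at least $\nu\kappa$. It contains gradient tracking [2]–[4] and the accelerated methods [5]–[8]. The latter need $O(\tau\sqrt{\kappa_{\rm loc}}\log\frac1\epsilon)$ rounds, which is optimal in terms of $\kappa_{\rm loc}$ [5]. The second group imitates a centralized method by making the inner consensus loops longer as the iteration proceeds [9], [10].

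The third group combines gradient tracking with inner loops of a fixed length $R$. Gao, Liu, Dai, Huang and Yang [1] used this design to accommodate Barzilai–Borwein steps. They fixed the range of the steps first and then asked how large $R$ must be. Their sufficient condition requires $\delta^R<1/\kappa_{\rm loc}$. Ye, Luo, Zhou and Zhang [11] combined multi-consensus with acceleration. They obtained $O(\sqrt\kappa\log\frac1\epsilon)$ gradient steps and $O(\tau\sqrt\kappa\log(\nu\kappa)\log\frac1\epsilon)$ rounds, even for nonconvex $f_i$. Up to the logarithm, this answered the question of Scaman et al. [5] whether $\kappa_{\rm loc}$ can be replaced by $\kappa$. It is the best upper bound for this class that we know of. The recent bounds in [12] for convex $f_i$ also hold up to logarithmic factors, and Yarmoshik and Klimenko [13] give a lower bound for nonuniformly conditioned local functions.

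Thus the inner loop in [1], [11] is constant along the iterations but grows with the condition number. This paper determines how much of it is needed: the factor $\log\nu$ is necessary, and the factor $\log\kappa$ is not. In the table below, constants and the common factor $\log\frac1\epsilon$ are omitted, and $\Lambda$ is the $j$-fold iterated logarithm of $\kappa$ for any fixed $j$.

| Result | Local functions | Gradient steps | Rounds | Vectors per message |
|---|---|---|---|---|
| [6] | strongly convex | $\sqrt{\kappa_{\rm loc}}$ | $\tau\sqrt{\kappa_{\rm loc}}$ | 1 |
| [11] | smooth | $\sqrt\kappa$ | $\tau\sqrt\kappa\log(2\nu\kappa)$ | 1 |
| Theorem 1 | convex | $\sqrt\kappa$ | $\tau\sqrt\kappa\log2\nu$ | 1 |
| Theorem 2(a) | smooth | $\sqrt\kappa$ | $\tau\sqrt\kappa(\log2\nu+\Lambda)$ | 1 |
| Theorem 2(b) | smooth | $\sqrt\kappa\,\Lambda$ | $\tau\sqrt\kappa\log2\nu$ | $\Lambda$ |
| Theorem 3 (lower bound) | convex quadratic | $\sqrt\kappa$ | $\tau\sqrt\kappa\log2\nu$ | unlimited |

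The nonconvex case is the main difficulty. A momentum step can change the local gradients by much more than the size of the average gradient, and the agents then need a long consensus loop to recover the average. Our method makes such moves rarely. After each one it solves a proximal subproblem with condition number about $\log^2\kappa$. This takes about $\log\kappa$ steps, which pays for the long loop. The subproblem is solved in the same way, and the recursion ends after $\log^*\kappa$ levels.

Several ingredients are borrowed.

- Algorithm 1 has the form of the method in [14]. Its analysis treats the averaged gradient as an inexact oracle, as in [9], and absorbs consensus errors into a Bregman term, as in [7]. We carry this out with the global constants.
- The outer loop of the nested method is the accelerated proximal scheme of Monteiro and Svaiter [15]. Catalyst [16] and its logarithm-free variant [17] are related, but use different conditions on the inner solver.
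- The subproblems are treated by accumulative regularization [18], [19], and the parallel schedule is a form of waveform relaxation [20].
- The lower bound splits Nesterov's quadratic [21] as in [5]. To our knowledge, the observation that a network of logarithmic diameter forces an extra logarithm is due to [13]. We need it for a fixed graph and in terms of $\nu$, and give a direct construction.

All our step sizes are predetermined, and we make no claim about Barzilai–Borwein steps.

Section II gives the assumptions and the algorithms, and Section III states the main results. Section IV collects auxiliary relations, which Section V uses to prove the key lemmas. Section VI proves the lower bound, and Section VII concludes.

*Notations:* A bold letter $\mathbf x=(x^1,\dots,x^n)$ denotes one vector of $\mathbb R^p$ per agent. Its mean is $\bar x$, its disagreement is $\mathbf x^\perp=(x^i-\bar x)_i$, and $\|\mathbf x\|^2=\frac1n\sum_i\|x^i\|^2$. A single vector $w$ is identified with $(w,\dots,w)$, so that $\|\mathbf x-w\|^2=\|\bar x-w\|^2+\|\mathbf x^\perp\|^2$. We write $\nabla\mathbf f(\mathbf x)=(\nabla f_i(x^i))_i$. Let $\log^{(1)}t=\max\{1,\log_2t\}$, and let $\log^{(j)}$ be its $j$-fold iterate. The least $j\ge1$ with $\log^{(j)}t=1$ is $\log^*t$. Constants in $O(\cdot)$ are absolute.

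## II. Algorithm Development

The agents solve
$$\min_{x\in\mathbb R^p}f(x)=\frac1n\sum_{i=1}^nf_i(x)\tag{1}$$
under the following assumptions.

**Assumption 1 (Global conditioning).** The function $f$ is $\mu$-strongly convex with $\mu>0$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Local smoothness).** Each $\nabla f_i$ is $M$-Lipschitz, where $M\ge L$.

**Assumption 3.** The weight matrix $W$ is symmetric and doubly stochastic, and $w_{ij}=0$ whenever $i\ne j$ are not neighbors. The spectral norm of $W-\frac1n\mathbf 1\mathbf 1^T$ is at most $\delta\in(0,1)$.

The agents know $\mu,L,M,\delta$ and start from a common point $x_0$. With $x^*$ the solution of (1), the initial error is
$$D=\|x_0-x^*\|+\|\nabla\mathbf f(x_0)^\perp\|/M .$$
We call $\mathbf x$ an *$\epsilon$-solution* if $\|\mathbf x-x^*\|\le\epsilon D$. In a *gradient step*, every agent evaluates its gradient at one point. In a *round*, every agent sends one message to its neighbors.

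### A. Inner Consensus Loops

For $\eta\in(0,\frac12]$ let $R=\lceil\tau\ln(2/\eta)\rceil$ and
$$\mathrm{Mix}_\eta(\mathbf s)=\frac{\mathcal T_R(W/\delta)}{\mathcal T_R(1/\delta)}\,\mathbf s,$$
where $\mathcal T_R$ is the Chebyshev polynomial of degree $R$. This takes $R$ rounds with one vector per message. From $\cosh t\le e^{t^2/2}$ and $1/\delta\ge e^{1-\delta}$ we get $\operatorname{arccosh}(1/\delta)\ge1/\tau$, and so $\mathcal T_R(1/\delta)\ge1/\eta$. Hence $\mathbf s'=\mathrm{Mix}_\eta(\mathbf s)$ satisfies
$$\bar s'=\bar s,\qquad\|\mathbf s'^\perp\|\le\eta\|\mathbf s^\perp\|.\tag{2}$$

### B. A Constant Inner Loop for Convex Local Functions

Set
$$\theta=\frac1{2\sqrt\kappa},\qquad\theta_k=\max\Big\{\theta,\frac2{k+4}\Big\}\quad(k\ge-1),\qquad\gamma_k=\frac{\theta_k-\theta^2}{1-\theta^2}\cdot\frac{1-\theta_{k-1}}{\theta_{k-1}}.$$
For $k\ge0$ we have $\theta_k\le\frac12$ and $\gamma_k\in[0,1]$.

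**Algorithm 1.** Let $\eta=1/(10\nu)$, $\mathbf x_0=\mathbf v_0=x_0$ and $\mathbf y_0=\mathrm{Mix}_\eta(\nabla\mathbf f(\mathbf x_0))$. For $k=0,1,\dots$ compute
$$\begin{aligned}
\mathbf v_{k+1}&=\mathrm{Mix}_\eta\big(\mathbf x_k-\tfrac1{2L}\mathbf y_k\big),\\
\mathbf x_{k+1}&=\mathbf v_{k+1}+\gamma_{k+1}(\mathbf v_{k+1}-\mathbf v_k),\\
\mathbf y_{k+1}&=\mathrm{Mix}_\eta\big(\mathbf y_k+\nabla\mathbf f(\mathbf x_{k+1})-\nabla\mathbf f(\mathbf x_k)\big).
\end{aligned}$$

**Remark 1.** Without the momentum line, this is the iteration of [1] with a common step size and Chebyshev mixing. Each inner loop has $\lceil\tau\ln(20\nu)\rceil$ steps, whatever the value of $\kappa$.

### C. A Nested Method for General Local Functions

A *problem with parameters $(m,\ell)$* is a family $\mathbf F=(F_1,\dots,F_n)$ with the following properties. Its average $F$ is $m$-strongly convex, $\nabla F$ is $\ell$-Lipschitz, and each $\nabla F_i$ is $\nu\ell$-Lipschitz. Its *size* is $K=\sqrt{\ell/m}$, and $x_F$ is the minimizer of $F$.

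A *state* is a pair $(\mathbf F,\mathbf x)$. Its disagreement and its error are
$$\Delta(\mathbf F,\mathbf x)=\|\mathbf x^\perp\|+\frac{\|\nabla\mathbf F(\bar x)^\perp\|}{\nu\ell},\qquad E(\mathbf F,\mathbf x)=\|\bar x-x_F\|+\Delta(\mathbf F,\mathbf x).$$
Always $\|\mathbf x-x_F\|\le E(\mathbf F,\mathbf x)$. Problem (1) has parameters $(\mu,L)$, and $E(\mathbf f,x_0)=D$. We use two operations on states.

- $\mathrm{Sync}_\eta(\mathbf F,\mathbf x)$ computes $\mathbf x'=\mathrm{Mix}_\eta(\mathbf x)$ and $\mathbf y=\mathrm{Mix}_\eta(\nabla\mathbf F(\mathbf x'))$. It returns $(\mathbf F',\mathbf x')$, where $F_i'(w)=F_i(w)+\langle y^i-\nabla F_i(x'^i),w\rangle$. The added terms sum to zero, so the average function and the parameters are unchanged. The gradient $\nabla\mathbf F'(\mathbf x')=\mathbf y$ is available at no further cost.
- $\mathrm{Reg}_\sigma(\mathbf F,\mathbf x)$ is the problem $G_i(w)=F_i(w)+\frac\sigma2\|w-x^i\|^2$. It has parameters $(m+\sigma,\ell+\sigma)$.

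Every local function that arises is $f_i$ plus a quadratic known to agent $i$. All gradient steps and rounds below occur inside Sync.

The basic solver keeps one register for each iterate of a centralized accelerated method.

**Algorithm 2 (Basic solver).** The input is a state $(\mathbf F,\mathbf x)$ with parameters $(m,\ell)$ and size $K$. The number $\omega$ depends on the schedule chosen in Step 3.

1. Let $T=\lceil128K\rceil$, $t_0=1$ and $t_{k+1}=\frac12(1+\sqrt{1+4t_k^2})$. Let $\beta_k=(t_k-1)/t_{k+1}$ for $0\le k\le T-2$, and $\beta_{T-1}=0$. Let $\eta=\omega/(3\nu)$. Initialize all registers $(\mathbf F^{(k)},\mathbf u_k)$, $0\le k\le T$, to $\mathrm{Sync}_\eta(\mathbf F,\mathbf x)$.
2. To *refresh* register $k$, replace it by $\mathrm{Sync}_\eta(\mathbf F^{(k)},\tilde{\mathbf u})$. Here $\tilde{\mathbf u}=\mathbf u_0$ if $k=0$, and otherwise
$$\tilde{\mathbf u}=(1+\beta_{k-1})\mathbf p_{k-1}-\beta_{k-1}\mathbf p_{k-2},\qquad\mathbf p_l=\mathbf u_l-\tfrac1\ell\nabla\mathbf F^{(l)}(\mathbf u_l).$$
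Since $\beta_0=0$, no $\mathbf p_{-1}$ is needed.
3. Run one of two schedules and return register $T$.
   - *Sequential:* take $\omega=2^{-6T-7}$, and refresh registers $0,1,\dots,T$ once, in this order.
   - *Parallel:* take $\omega=\frac14$, and perform $6T+6$ sweeps. A sweep refreshes all registers simultaneously from their old values, using $T+1$ vectors per message.

**Algorithm 3 ($\mathrm{Solve}_j$).** The input is a state $(\mathbf F,\mathbf x)$ with parameters $(m,\ell)$ and size $K$.

1. If $j=0$ or $K\le4$, return the output of Algorithm 2.
2. Let $t=\log_2K$, and let $S$ be the integer with $t^2/4<2^S\le t^2/2$. Set
$$\sigma=2^{-S}\ell,\qquad T=\lceil256\sqrt{\sigma/m}\rceil,\qquad\eta=(3\nu2^ST^3)^{-1},\qquad\mathbf x_0=\mathbf z_0=\mathbf x.$$
3. For $k=0,\dots,T-1$ do the following.
   - *Momentum step:* set $\mathbf w_k=(k\mathbf x_k+2\mathbf z_k)/(k+2)$ and $(\mathbf H,\mathbf c_0)=\mathrm{Sync}_\eta(\mathbf F,\mathbf w_k)$.
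   - *Proximal step:* set $\mathbf G^{(0)}=\mathrm{Reg}_\sigma(\mathbf H,\mathbf c_0)$. For $s=0,\dots,S$ compute
$$(\hat{\mathbf G}^{(s)},\mathbf c_{s+1})=\mathrm{Solve}_{j-1}(\mathbf G^{(s)},\mathbf c_s),\qquad\mathbf G^{(s+1)}=\mathrm{Reg}_{2^s\sigma}(\hat{\mathbf G}^{(s)},\mathbf c_{s+1}).$$
   - *Correction step:* compute
$$(\mathbf F^{(k+1)},\mathbf x_{k+1})=\mathrm{Sync}_\eta(\mathbf F,\mathbf c_{S+1}),\qquad\mathbf z_{k+1}=\mathbf z_k-\frac{k+1}{2\sigma}\nabla\mathbf F^{(k+1)}(\mathbf x_{k+1}).$$
4. Return $(\mathbf F^{(T)},\mathbf x_T)$.

In Step 2 we have $t>2$, so $S\ge1$. Also $2^S\le K^2$, so $\sigma\ge m$ and $T\ge256$.

**Remark 2.** The accuracy $\eta$ used by a call depends only on $\nu$ and on the size of that call. An inner call therefore does not inherit the long consensus loops of its caller.

## III. Main Results

We begin with Algorithm 1. Let $z_0=x_0$ and $z_{k+1}=\bar v_k+(\bar v_{k+1}-\bar v_k)/\theta_k$, and define
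$$\Phi_k=\frac{f(\bar v_k)-f(x^*)}L+\theta_{k-1}^2\|z_k-x^*\|^2,\qquad X_k=\|\mathbf x_k^\perp\|,\qquad V_k=\|\mathbf v_k^\perp\|,$$
$$Y_k=\frac{\|\mathbf y_k^\perp\|}{2L},\qquad U_k=\frac{\|\bar y_k\|}{2L},\qquad B_k=\frac{\|\nabla\mathbf f(\mathbf x_k)-\nabla\mathbf f(\bar v_k)\|}{2M}.$$
Let $k_0=\lceil4\sqrt\kappa\rceil-4$. Put $\rho_k=\big(\frac{k+3}{k+4}\big)^2$ for $k<k_0$ and $\rho_k=1-\theta$ for $k\ge k_0$.

**Lemma 1.** Let Assumptions 1–3 hold, and let every $f_i$ be convex. For all $k\ge0$,
$$\Phi_{k+1}\le\rho_k\Phi_k-\tfrac14U_k^2-B_k^2+2\nu^2X_k^2,\tag{3}$$
$$V_{k+1}\le\eta(X_k+Y_k),\qquad X_{k+1}\le2V_{k+1}+V_k,\tag{4}$$
$$Y_{k+1}\le\eta\big(Y_k+\nu B_{k+1}+\tfrac\nu2(X_k+U_k)\big).\tag{5}$$

*Proof.* See Section V-A. ∎

**Theorem 1.** Let Assumptions 1–3 hold, and let every $f_i$ be convex. For all $k\ge4\sqrt\kappa$, Algorithm 1 satisfies
$$\|\mathbf x_k-x^*\|^2\le5\Big(1-\frac1{2\sqrt\kappa}\Big)^{k-4\sqrt\kappa}D^2 .$$
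For $\epsilon\le\frac12$ it therefore finds an $\epsilon$-solution in $O(\sqrt\kappa\log\frac1\epsilon)$ gradient steps and $O(\tau\sqrt\kappa\log(2\nu)\log\frac1\epsilon)$ rounds, with one vector per message.

*Proof.* Let $\lambda_k=\prod_{l<k}\rho_l$. Fix $N$, and for a scalar sequence $a$ write $|a|^2=\sum_{k=0}^Na_k^2/\lambda_{k+1}$. Since $\rho_k\ge\frac12$, delaying a sequence by one index multiplies this norm by at most $\sqrt2$.

As $X_0=V_0=0$, (4) gives
$$|X|\le(2+\sqrt2)|V|\le5\eta(|X|+|Y|).$$
With $\eta=1/(10\nu)$ this yields $\nu|X|\le|Y|$. From (5),
$$|Y|\le\sqrt2Y_0+\tfrac{\sqrt2}{10}|Y|+\tfrac1{10}|B|+\tfrac1{10\sqrt2}(|X|+|U|).$$
The terms in $|X|$ and $|Y|$ on the right total at most $|Y|/4$. Hence $\nu|X|\le|Y|\le2Y_0+\frac17(|B|+|U|)$, and
$$3\nu^2|X|^2\le36Y_0^2+|B|^2+\tfrac14|U|^2.\tag{6}$$
Divide (3) by $\lambda_{k+1}$, sum over $0\le k\le N$ and use (6). We obtain
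$$\Phi_{N+1}/\lambda_{N+1}+|X|^2\le\Phi_0+36Y_0^2\le D^2,$$
because $\Phi_0\le(\frac12+\frac49)\|x_0-x^*\|^2$ and $Y_0\le\|\nabla\mathbf f(x_0)^\perp\|/(20M)$. Thus $\Phi_k\le\lambda_kD^2$ and $X_k^2\le\lambda_kD^2$ for all $k$.

The definitions of $\gamma_k$ and $z_k$ give
$$\bar x_k-\bar v_k=\frac{\theta_k-\theta^2}{1-\theta^2}(z_k-\bar v_k),\tag{7}$$
so $\bar x_k$ lies on the segment from $\bar v_k$ to $z_k$. Both endpoints have squared distance at most $4\kappa\Phi_k$ from $x^*$. Therefore $\|\mathbf x_k-x^*\|^2\le5\kappa\lambda_kD^2$. The claim follows from $\lambda_{k_0}=9/(k_0+3)^2\le1/\kappa$ and $k_0\le4\sqrt\kappa$. ∎

We now drop local convexity. Call a routine a *solver* if it maps every state to a state with the same average function and parameters, and with error $E$ at most $\frac1{32}$ of the input error.

**Lemma 2.** Algorithm 2 is a solver under either schedule. Its cost on a problem of size $K$ is as follows.

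- The sequential schedule uses $O(K)$ gradient steps and $O(\tau K(\log2\nu+K))$ rounds, with one vector per message.
- The parallel schedule uses $O(K^2)$ gradient steps and $O(\tau K\log2\nu)$ rounds, with $O(K)$ vectors per message.

*Proof.* See Section V-B. ∎

**Lemma 3.** $\mathrm{Solve}_j$ is a solver for every $j\ge0$.

*Proof.* See Section V-C. ∎

**Theorem 2.** Let Assumptions 1–3 hold. The $f_i$ need not be convex. Let $j\ge1$, $\Lambda=\log^{(j)}\kappa$, $\epsilon\le\frac12$ and
$$N_j=C^j\sqrt\kappa\,\log\tfrac1\epsilon,\qquad C=1285.$$
Starting from $(\mathbf f,x_0)$, a sequence of $\lceil\log_{32}\frac1\epsilon\rceil$ calls of $\mathrm{Solve}_j$ produces an $\epsilon$-solution at the following cost.

(a) With the sequential schedule: $O(N_j)$ gradient steps and $O(\tau N_j(\log2\nu+\Lambda))$ rounds, with one vector per message.

(b) With the parallel schedule: $O(N_j\Lambda)$ gradient steps and $O(\tau N_j\log2\nu)$ rounds, with $O(\Lambda)$ vectors per message.

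*Proof.* The accuracy follows from Lemma 3. To bound the cost, consider a call of size $K$ that passes Step 1 of Algorithm 3. It has $T\le257K2^{-S/2}$.

The call itself performs $2T$ Sync operations. Each costs one gradient step and $O(\tau(\log2\nu+t))$ rounds. Since $t<2\cdot2^{S/2}$, we have $Tt=O(K)$. Apart from its recursive calls, it therefore costs
$$O(K)\text{ gradient steps and }O(\tau K\log2\nu)\text{ rounds}.\tag{8}$$

The problem $\mathbf G^{(s)}$ has parameters $(m+2^s\sigma,\ell+2^s\sigma)$. For $s\le S$ its size is at most $2^{(S-s+1)/2}\le t=\log_2K$. The sizes of all direct recursive calls sum to at most
$$T\sum_{s=0}^S2^{(S-s+1)/2}\le5T2^{S/2}\le CK.$$

Hence, in the recursion tree of one top-level call, the sizes at depth $i$ sum to at most $C^i\sqrt\kappa$. All sizes together sum to at most $2C^j\sqrt\kappa$. A leaf either has size at most $4$ or lies at depth $j$, so its size is at most $4\Lambda$. Summing (8) over the internal calls and the costs of Lemma 2 over the leaves proves (a) and (b). ∎

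For the lower bound we use the usual model [5], [6]. In a *linear-span method* started at $x_0=0$, every agent has a memory that initially contains only $0$. An agent may add linear combinations of its stored vectors, and its own gradient at a stored vector. In a round it may add everything that its neighbors store. Its output is a stored vector. Algorithms 1–3 are of this type.

**Theorem 3.** Let $\kappa\ge144$, $\nu\ge1$, $\frac{63}{64}\le\delta<1$ and $0<\epsilon\le\frac1{16}$. There are a network, a dimension $p$ and convex quadratics $f_i$ satisfying Assumptions 1–3 for which every linear-span method needs at least
$$\tfrac1{14}\sqrt\kappa\,\ln\tfrac1\epsilon\ \text{ gradient steps}\qquad\text{and}\qquad\tfrac1{336}\,\tau\sqrt\kappa\,\ln(4\nu)\ln\tfrac1\epsilon\ \text{ rounds}$$
to find an $\epsilon$-solution.

*Proof.* See Section VI. ∎

**Corollary 1.** In the parameter range of Theorem 3, the worst-case round complexity of linear-span methods under Assumptions 1–3 is $\Theta(\tau\sqrt\kappa\log(2\nu)\log\frac1\epsilon)$, with or without local convexity. One method with one vector per message attains both lower bounds of Theorem 3

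1. up to an absolute constant, if the $f_i$ are convex;
2. up to a constant depending only on $j$, if $\nu\ge\log^{(j)}\kappa$;
3. up to a factor $2^{O(\log^*\kappa)}$ in every case.

*Proof.* The first statement combines Theorem 3 with Theorem 2(b) for $j=1$. Item 1 is Theorem 1. Items 2 and 3 follow from Theorem 2(a) with depths $j+1$ and $\log^*\kappa$. ∎

**Remark 3.** The upper bounds use the network only through (2). They remain valid for time-varying, nonsymmetric doubly stochastic matrices that each satisfy the norm bound of Assumption 3. One then uses plain consensus steps and replaces $\tau$ by $(1-\delta)^{-1}$.

**Remark 4.** The worst case in Theorem 3 is taken over networks of all sizes, so the factor $\log\nu$ need not occur on a given small network. The constant $C$ in Theorem 2 is large, and we regard that theorem as a complexity result and not as a practical method.

## IV. Auxiliary Relations

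Lemma 4 is the only place where local convexity is used. Lemma 5 describes how the disagreement of a state changes under the operations of Section II-C.

**Lemma 4.** Let Assumptions 1 and 2 hold, and let every $f_i$ be convex. Let $g$ be the mean of $\nabla\mathbf f(\mathbf x)$. For every $w\in\mathbb R^p$,
$$f(w)\ge f(\bar x)+\langle g,w-\bar x\rangle+\tfrac1{2M}\|\nabla\mathbf f(\mathbf x)-\nabla\mathbf f(w)\|^2-\tfrac M2\|\mathbf x^\perp\|^2,\tag{9}$$
$$f(w)\ge f(\bar x)+\langle g,w-\bar x\rangle+\tfrac\mu4\|w-\bar x\|^2-M\|\mathbf x^\perp\|^2.\tag{10}$$

*Proof.* A convex function with $M$-Lipschitz gradient satisfies [21, Theorem 2.1.5]
$$f_i(w)\ge f_i(x^i)+\langle\nabla f_i(x^i),w-x^i\rangle+\tfrac1{2M}\|\nabla f_i(x^i)-\nabla f_i(w)\|^2,$$
$$f_i(\bar x)\le f_i(x^i)+\langle\nabla f_i(x^i),\bar x-x^i\rangle+\tfrac M2\|\bar x-x^i\|^2.$$
Subtracting and averaging over $i$ gives (9). For (10), apply (9) at the midpoint $w'=(w+\bar x)/2$ and drop the squared gradient difference. Then use $f(w')\le\frac12f(w)+\frac12f(\bar x)-\frac\mu8\|w-\bar x\|^2$. ∎

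**Lemma 5.** Let $(\mathbf F,\mathbf x)$ be a state with parameters $(m,\ell)$, and let $\Delta=\Delta(\mathbf F,\mathbf x)$.

(i) $\|\nabla\mathbf F(\mathbf x)-\nabla F(\bar x)\|\le\nu\ell\Delta$.

(ii) $\Delta(\mathbf F,\mathbf w)\le\Delta+\|\bar x-a\|+2\|\mathbf w-a\|$ for every $\mathbf w$ and every $a\in\mathbb R^p$.

(iii) $(\mathbf F',\mathbf x')=\mathrm{Sync}_\eta(\mathbf F,\mathbf x)$ satisfies $\bar x'=\bar x$ and $\Delta(\mathbf F',\mathbf x')\le3\eta\Delta$.

(iv) $\mathbf G=\mathrm{Reg}_\sigma(\mathbf F,\mathbf x)$ satisfies $\Delta(\mathbf G,\mathbf x)\le2\Delta$. Both $\|\bar x-x_G\|$ and $\|x_G-x_F\|$ are at most $\|\bar x-x_F\|$. In particular $E(\mathbf G,\mathbf x)\le2E(\mathbf F,\mathbf x)$.

*Proof.* (i) The difference equals $[\nabla\mathbf F(\mathbf x)-\nabla\mathbf F(\bar x)]+\nabla\mathbf F(\bar x)^\perp$, and the bracket has norm at most $\nu\ell\|\mathbf x^\perp\|$.

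(ii) The map $w\mapsto\nabla\mathbf F(w)^\perp$ is $\nu\ell$-Lipschitz. Moreover $\|\bar w-\bar x\|\le\|\mathbf w-a\|+\|\bar x-a\|$ and $\|\mathbf w^\perp\|\le\|\mathbf w-a\|$.

(iii) By (2), $\bar x'=\bar x$ and $\|\mathbf x'^\perp\|\le\eta\|\mathbf x^\perp\|\le\eta\Delta$. Part (i) applied to $(\mathbf F,\mathbf x')$ gives $\|\nabla\mathbf F(\mathbf x')^\perp\|\le\nu\ell\Delta$, so $\|\mathbf y^\perp\|\le\eta\nu\ell\Delta$. Since $\nabla\mathbf F'(\mathbf x')=\mathbf y$,
$$\|\nabla\mathbf F'(\bar x)^\perp\|\le\|\mathbf y^\perp\|+\nu\ell\|\mathbf x'^\perp\|\le2\eta\nu\ell\Delta.$$

(iv) The first claim follows from $\nabla\mathbf G(\bar x)^\perp=\nabla\mathbf F(\bar x)^\perp-\sigma\mathbf x^\perp$. Next, $\nabla F(x_G)=\sigma(\bar x-x_G)$, so monotonicity of $\nabla F$ gives $\langle\bar x-x_G,x_G-x_F\rangle\ge0$. Hence $\|\bar x-x_G\|^2+\|x_G-x_F\|^2\le\|\bar x-x_F\|^2$. ∎

## V. Convergence Analysis

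### A. Proof of Lemma 1

*Step 1: The mean iterates.* By (2) and induction, $g:=\bar y_k$ is the mean of $\nabla\mathbf f(\mathbf x_k)$, and $\bar v_{k+1}=\bar x_k-g/(2L)$. Also $\|g-\nabla f(\bar x_k)\|\le MX_k$. Smoothness of $f$ gives
$$f(\bar v_{k+1})\le f(\bar x_k)-\frac3{8L}\|g\|^2+\frac{MX_k\|g\|}{2L}\le f(\bar x_k)-\frac5{16L}\|g\|^2+\frac{M^2}LX_k^2.\tag{11}$$

Let $\hat z=\bar v_k+(\bar x_k-\bar v_k)/\theta_k$ and $s_k=\theta^2/\theta_k\in(0,1)$. Then $z_{k+1}=\hat z-g/(2L\theta_k)$, and (7) is equivalent to $\hat z=(1-s_k)z_k+s_k\bar x_k$. Furthermore,
$$\theta_k(\hat z-x^*)=(1-\theta_k)(\bar x_k-\bar v_k)+\theta_k(\bar x_k-x^*).$$
Expand $\|z_{k+1}-x^*\|^2$, and use convexity of the squared norm and $L\theta^2=\mu/4$. This gives
$$\begin{aligned}L\theta_k^2\|z_{k+1}-x^*\|^2\le{}&L\theta_k^2(1-s_k)\|z_k-x^*\|^2+\theta_k\tfrac\mu4\|\bar x_k-x^*\|^2+\tfrac1{4L}\|g\|^2\\&+(1-\theta_k)\langle g,\bar v_k-\bar x_k\rangle+\theta_k\langle g,x^*-\bar x_k\rangle.\end{aligned}\tag{12}$$
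Add (11) and (12). Bound the first inner product by (9) with $w=\bar v_k$, and the second by (10) with $w=x^*$. We get
$$\begin{aligned}L\Phi_{k+1}\le{}&(1-\theta_k)\big(f(\bar v_k)-f(x^*)\big)+L\theta_k^2(1-s_k)\|z_k-x^*\|^2\\&-\tfrac L4U_k^2-2(1-\theta_k)MB_k^2+\Big(\tfrac{1+\theta_k}2M+\tfrac{M^2}L\Big)X_k^2.\end{aligned}$$
If $k<k_0$, then $\theta_k=2/(k+4)$ and $1-\theta_k\le\rho_k=\theta_k^2/\theta_{k-1}^2$. If $k\ge k_0$, then $\theta_k=s_k=\theta\le\theta_{k-1}$. In both cases the first line is at most $\rho_kL\Phi_k$. Since $\theta_k\le\frac12$ and $M\ge L$, (3) follows.

*Step 2: The disagreements.* Inequalities (4) follow from (2) and $\gamma_{k+1}\in[0,1]$. For (5), insert $\nabla\mathbf f(\bar v_{k+1})$ to obtain
$$\|\nabla\mathbf f(\mathbf x_{k+1})-\nabla\mathbf f(\mathbf x_k)\|\le2MB_{k+1}+M\|\mathbf x_k-\bar v_{k+1}\|\le2MB_{k+1}+M(X_k+U_k).$$
Applying (2) to the update of $\mathbf y$ and dividing by $2L$ gives (5). ∎

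### B. Proof of Lemma 2

Let $E$ be the error of the input state.

*Step 1: The centralized trajectory.* The map $P(w)=w-\nabla F(w)/\ell$ is nonexpansive and fixes $x_F$. Define $w_0=\bar x$ and
$$w_{k+1}=(1+\beta_k)P(w_k)-\beta_kP(w_{k-1}),\qquad0\le k<T.$$
Since $\beta_k\in[0,1]$, we have $\|w_k-x_F\|\le3^kE$. Since $\beta_{T-1}=0$, the point $w_T$ is the $T$-th iterate of the accelerated gradient method. By [22, Theorem 4.4],
$$F(w_T)-F(x_F)\le\frac{2\ell\|w_0-x_F\|^2}{(T+1)^2}.$$
Strong convexity gives $\|w_T-x_F\|\le2KE/T\le E/64$.

*Step 2: One refresh.* Let
$$e_k=\|\bar u_k-w_k\|+\nu\Delta(\mathbf F^{(k)},\mathbf u_k),\qquad e_{-1}=e_{-2}=0.$$
By Lemma 5(iii), initially $e_0\le E$, and $e_k\le(3^k+2)E$ for $k\ge1$. Thus initially $e_k\le36^kE$ for all $k$. We claim that a refresh of register $k$ produces a value $e_k^+$ with
$$e_k^+\le\omega e_k+6e_{k-1}+3e_{k-2}.\tag{13}$$
For $k=0$ this follows from Lemma 5(iii), because $\bar u_0=w_0$ throughout. Let $k\ge1$. Lemma 5(i) gives
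$$\|\mathbf p_l-P(w_l)\|\le\|\mathbf u_l^\perp\|+\nu\Delta(\mathbf F^{(l)},\mathbf u_l)+\|\bar u_l-w_l\|\le2e_l.$$
Hence $r:=\|\tilde{\mathbf u}-w_k\|\le4e_{k-1}+2e_{k-2}$. Lemma 5(ii) with $a=w_k$ gives $\Delta(\mathbf F^{(k)},\tilde{\mathbf u})\le e_k+2r$. By Lemma 5(iii), $e_k^+\le r+\omega(e_k+2r)$. This implies (13), as $\omega\le\frac14$.

*Step 3: The two schedules.* Note that $6/36+3/36^2\le\frac14$. In the sequential schedule, (13) and induction on $k$ show that the final values satisfy $e_k\le2\omega36^kE$. In the parallel schedule, each sweep at least halves $\max_k36^{-k}e_k$. Since $36\le2^6$, both schedules end with $e_T\le E/64$. The output error is at most $e_T+\|w_T-x_F\|\le E/32$.

The sequential schedule performs $T+2$ Sync operations with $\log(1/\eta)=O(K+\log\nu)$. The parallel schedule performs $6T+7$ batches, each of at most $T+1$ simultaneous Sync operations with $\eta=1/(12\nu)$. This gives the stated costs. ∎

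### C. Proof of Lemma 3

We use induction on $j$. By Lemma 2 it suffices to treat a call that passes Step 1 of Algorithm 3, and we may assume that $\mathrm{Solve}_{j-1}$ is a solver. The output has the same average function and parameters as $\mathbf F$ by construction. Let $E$ be the input error.

*Step 1: The proximal step.* Fix $k$ and write
$$w=\bar c_0=\bar w_k,\qquad x=\bar c_{S+1}=\bar x_{k+1},\qquad g=\nabla F(x),$$
$$\Delta^\circ=\Delta(\mathbf H,\mathbf c_0),\qquad E^\circ=E(\mathbf H,\mathbf c_0).$$
We show that
$$\frac{\|g\|^2}{\sigma^2}+\frac2\sigma\langle g,x-w\rangle\le(\Delta^\circ)^2,\qquad\|\mathbf c_{S+1}-x_F\|\le2E^\circ.\tag{14}$$

Let $\mathcal E_s=E(\mathbf G^{(s)},\mathbf c_s)$, and let $q_s$ minimize the average function $G^{(s)}$. The solver property gives $\|\bar c_{s+1}-q_s\|\le\mathcal E_s/32$. Together with Lemma 5(iv), it also gives
$$\mathcal E_{s+1}\le\mathcal E_s/16,\qquad\|\bar c_{s+1}-\bar c_s\|\le\tfrac{33}{32}\mathcal E_s.$$
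Solvers preserve the average function, so
$$\nabla G^{(S)}(x)=\nabla G^{(0)}(x)+\sum_{s=1}^S2^{s-1}\sigma(x-\bar c_s).$$
The gradient of $G^{(S)}$ is Lipschitz with constant $2\ell=2^{S+1}\sigma$. The left side therefore has norm at most $2^{S+1}\sigma\mathcal E_S/32\le\sigma\mathcal E_0/16$. Writing $x-\bar c_s$ as a sum of consecutive differences, the last sum has norm at most
$$\sigma\sum_{s=1}^S2^s\|\bar c_{s+1}-\bar c_s\|\le\frac{33}{32}\sigma\mathcal E_0\sum_{s\ge1}8^{-s}=\frac{33}{224}\sigma\mathcal E_0 .$$
Consequently
$$r:=\|\nabla G^{(0)}(x)\|/\sigma=\|g/\sigma+x-w\|\le\mathcal E_0/4.$$

Strong convexity gives $\|x-q_0\|\le r$. By Lemma 5(iv),
$$4r\le\mathcal E_0\le\|w-q_0\|+2\Delta^\circ\le\|w-x\|+r+2\Delta^\circ.$$
Thus $r\le\frac13\|w-x\|+\frac23\Delta^\circ$, and so $r^2\le\|w-x\|^2+(\Delta^\circ)^2$. Expanding $r^2$ proves the first part of (14). For the second part, Lemma 5(iv) gives $\mathcal E_0\le2E^\circ$ and $\|q_0-x_F\|\le E^\circ$. Hence
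$$\|\mathbf c_{S+1}-x_F\|\le\|\mathbf c_{S+1}^\perp\|+\|x-q_0\|+\|q_0-x_F\|\le\frac{\mathcal E_0}{32}+\frac{\mathcal E_0}4+E^\circ\le2E^\circ.$$

*Step 2: The potential.* Let $a_k=(k+1)/2$ and $A_k=k(k+1)/4$. Then $A_{k+1}=A_k+a_k\ge a_k^2$ and $A_{k+1}w=A_k\bar x_k+a_k\bar z_k$. Define
$$\Psi_k=\frac{2A_k}\sigma\big(F(\bar x_k)-F(x_F)\big)+\|\mathbf z_k-x_F\|^2,$$
and let $\Delta_k=\Delta(\mathbf F^{(k)},\mathbf x_k)$ for $k\ge1$. Convexity of $F$ gives
$$A_{k+1}F(x)-A_kF(\bar x_k)-a_kF(x_F)\le A_{k+1}\langle g,x-w\rangle+a_k\langle g,\bar z_k-x_F\rangle.$$
The exact update $\hat{\mathbf z}=\mathbf z_k-a_kg/\sigma$ satisfies
$$\|\hat{\mathbf z}-x_F\|^2=\|\mathbf z_k-x_F\|^2-\frac{2a_k}\sigma\langle g,\bar z_k-x_F\rangle+\frac{a_k^2}{\sigma^2}\|g\|^2.$$
Combining these two relations with (14) yields
$$\frac{2A_{k+1}}\sigma\big(F(x)-F(x_F)\big)+\|\hat{\mathbf z}-x_F\|^2\le\Psi_k+A_{k+1}(\Delta^\circ)^2.$$
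By Lemma 5(i), $\|\mathbf z_{k+1}-\hat{\mathbf z}\|\le a_k\nu2^S\Delta_{k+1}$. The triangle inequality now gives
$$\sqrt{\Psi_{k+1}}\le\sqrt{\Psi_k}+\frac{k+2}2\Delta^\circ+\frac{k+1}2\nu2^S\Delta_{k+1}.\tag{15}$$

*Step 3: The consensus errors.* Let $h=E/T^2$. We prove by induction on $k\le T$ that
$$\sqrt{\Psi_k}\le E+\frac{k(k+2)}2h\le2E,\qquad\text{and}\quad\Delta_k\le h\ \text{ if }k\ge1.\tag{16}$$
This holds for $k=0$. Whenever it holds for some $k\ge1$, strong convexity and $A_k\ge k^2/4$ give
$$\|\bar x_k-x_F\|\le\frac4k\sqrt{\frac\sigma m}\,E\le\frac{TE}{64k}.\tag{17}$$

Assume (16) for some $k<T$. Since $T\ge256$, both $\mathbf x_k$ and $\mathbf z_k$ are within $TE/32$ of $x_F$, and hence so is $\mathbf w_k$. Lemma 5(ii), applied to the input state with $a=x_F$, gives
$$E(\mathbf F,\mathbf w_k)\le E+3\|\mathbf w_k-x_F\|\le TE/8.$$
By Lemma 5(iii), $E^\circ\le TE/8$ and $\Delta^\circ\le3\eta TE$. By (14), $\|\mathbf c_{S+1}-x_F\|\le TE/4$. A second use of Lemma 5(ii) gives $\Delta(\mathbf F,\mathbf c_{S+1})\le TE$, and so $\Delta_{k+1}\le3\eta TE$. The choice of $\eta$ makes $3\eta TE=h/(\nu2^S)$. Hence $\Delta_{k+1}\le h$, and (15) gives $\sqrt{\Psi_{k+1}}\le\sqrt{\Psi_k}+(k+\frac32)h$. This is (16) for $k+1$.

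Finally, (16) and (17) at $k=T$ bound the output error by $E/64+h\le E/32$. ∎

## VI. A Worst-Case Example

This section proves Theorem 3. We construct a network in which two groups, each containing a fraction at least $1/(16\nu)$ of the agents, are at distance of order $\tau\log2\nu$.

*Step 1: The network.* Since $\tau\ge8$, the integer $q=\lfloor\tau/4\rfloor-1$ satisfies $q\ge1$ and $q\ge\tau/12$. Set
$$\varrho=\frac q{q+1},\qquad d=\lfloor q\ln(4\nu)\rfloor\ge\frac\tau{24}\ln(4\nu).$$
For $|k|\le d+q$, let layer $k$ contain $n_k=q^{|k|}(q+1)^{d+q-|k|}=n_0\varrho^{|k|}$ agents. Join every agent of layer $k$ to every agent of layer $k+1$ with weight $1/(4\max\{n_k,n_{k+1}\})$. Choose the diagonal of $W$ so that the rows sum to one. Then $W$ is symmetric and $\frac12\le w_{ii}\le\frac34$, so $W$ is positive semidefinite.

The vectors that are constant on each layer form an invariant subspace of $W$. Its orthogonal complement consists of the vectors that sum to zero on each layer. On that complement, $I-W$ acts diagonally with entries $1-w_{ii}\ge\frac14$.

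Now let $u\perp\mathbf 1$ take the value $u_k$ on layer $k$. For $k\ge1$,
$$\sqrt{n_k}(u_k-u_0)=\sum_{l=1}^k\varrho^{(k-l)/2}\sqrt{n_l}\,(u_l-u_{l-1}).$$
Young's convolution inequality gives
$$\sum_{k\ge1}n_k(u_k-u_0)^2\le(1-\sqrt\varrho)^{-2}\sum_{k\ge1}n_k(u_k-u_{k-1})^2,$$
and the negative layers are symmetric. For $k\ge1$, the edges between layers $k-1$ and $k$ contribute $\frac14n_k(u_k-u_{k-1})^2$ to $u^T(I-W)u$. Since $1-\sqrt\varrho\ge1/(2(q+1))$,
$$u^Tu\le\sum_kn_k(u_k-u_0)^2\le16(q+1)^2u^T(I-W)u\le\tau^2u^T(I-W)u.$$
Thus Assumption 3 holds.

Let $\mathcal A$ be the union of the layers $k\le-d$, and $\mathcal B$ the union of the layers $k\ge d$. These sets are at distance $2d$. Using $n\le2n_0/(1-\varrho)$, $\varrho^{q+1}\le\frac12$ and $\varrho\ge e^{-1/q}$, we get
$$\frac{|\mathcal A|}n=\frac{|\mathcal B|}n\ge\frac{\varrho^d(1-\varrho^{q+1})}2\ge\frac{e^{-d/q}}4\ge\frac1{16\nu}.\tag{18}$$

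*Step 2: The functions.* Let $c=(L-\mu)/32$, and define $\xi\in(0,1)$ by $\xi+\xi^{-1}-2=\mu/c$. Since $2\cosh s-2\ge s^2$, we have $\xi\ge e^{-8/\sqrt\kappa}\ge\frac12$. Put
$$k^*=\frac{\sqrt\kappa}8\ln\frac1{3\epsilon},\qquad p=2\lceil k^*\rceil.$$
The hypotheses on $\kappa$ and $\epsilon$ imply $k^*\ge2$ and $k^*\ge\frac1{14}\sqrt\kappa\ln\frac1\epsilon$.

Write $x[l]$ for the $l$-th coordinate of $x$, and define
$$\phi_0=(x[1]-1)^2,\qquad\phi_l=(x[l]-x[l+1])^2\quad(1\le l<p),\qquad\phi_p=(1-\xi)x[p]^2.$$
Every $f_i$ contains the term $\frac\mu2\|x\|^2$. Agents in $\mathcal A$ also have $\frac{cn}{2|\mathcal A|}\sum_{l\text{ even}}\phi_l$, and agents in $\mathcal B$ also have $\frac{cn}{2|\mathcal B|}\sum_{l\text{ odd}}\phi_l$.

Terms of equal parity involve disjoint coordinates. By (18), each local Hessian has norm at most $\mu+2c\cdot16\nu\le M$. The average is $f=\frac\mu2\|x\|^2+\frac c2\sum_l\phi_l$, and its Hessian lies between $\mu I$ and $(\mu+4c)I\preceq LI$. So Assumptions 1 and 2 hold.

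The stationarity equations give $x^*[l]=\xi^l$. Each $\|\nabla f_i(0)\|$ is at most $16c\nu\le M/2$, and so $D\le\|x^*\|+\frac12\le2\|x^*\|$.

Call the index of the last nonzero coordinate of a vector its *length*. If $x$ has length $k<k^*$, then $p\ge2k$ and
$$\|x-x^*\|^2\ge\xi^{2k}\sum_{l=1}^{p-k}\xi^{2l}\ge\tfrac12\xi^{2k}\|x^*\|^2\ge\tfrac19e^{-16k/\sqrt\kappa}D^2>\epsilon^2D^2.$$
An $\epsilon$-solution therefore requires some agent to store a vector of length at least $k^*$.

*Step 3: Propagation.* A gradient step increases the largest stored length by at most one. Hence at least $k^*$ gradient steps are needed.

A gradient evaluation can raise an agent's largest length from $k-1$ to $k$ only if the agent lies in $\mathcal S_k$, where $\mathcal S_k=\mathcal A$ for odd $k$ and $\mathcal S_k=\mathcal B$ for even $k$. Otherwise an agent can first obtain a vector of length at least $k$ only from a neighbor. By induction on $k$, agent $i$ stores no such vector until $2d(k-1)+\operatorname{dist}(i,\mathcal S_k)$ rounds have taken place. The number of rounds is therefore at least
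$$2d(k^*-1)\ge dk^*\ge\frac1{336}\,\tau\sqrt\kappa\,\ln(4\nu)\ln\frac1\epsilon.\qquad∎$$

## VII. Conclusion

We determined, for ill-conditioned problems and networks, the round complexity of linear-span methods when only the average objective is strongly convex and the problem constants are known. The network contributes a factor of order $\tau\log(2M/L)$ to the accelerated iteration count, and this factor does not depend on the condition number. For convex local functions, the constant inner loops of [1] combined with momentum are optimal in both gradient steps and rounds.

For nonconvex local functions, nesting reduces the previous overhead $\log\kappa$ to any fixed iterated logarithm in one resource, or to $2^{O(\log^*\kappa)}$ in both. We have not shown that both lower bounds can be met simultaneously up to absolute constants in that case. Each level of the recursion loses a constant factor, and whether this loss is inherent remains open.
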